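# Removing Selection Bias from Policy Learning with Recruitment Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial whose participants select themselves on unobservables need not reveal the best treatment policy for the population they came from. In the $\Gamma$-biased sampling model of Lei, Sahoo and Wager, even the minimax regret policy can lose a constant, however large the trial. We show that recruitment records can remove this loss, provided that a person's opportunities to enroll are independent given that person's latent characteristics. For $k$ recruitment channels, each biased in its own unknown way, we derive the sharp identified set and show that the worst-case minimax regret is exactly $(1-\Gamma^{-1})\{(\Gamma^2-1)/(\Gamma^2+1)\}^{k-1}$, whatever the response rates. When recruitment runs in continuous time, the policy that is optimal for the target population becomes learnable, even though only a fixed and arbitrarily small fraction of that population enrolls. We prove that welfare maximization with signed weights is minimax optimal, up to a constant, for every VC class. We then determine the minimax regret up to constant factors when the record is a Poisson contact count or a constant-hazard enrollment time. No outcome model, quantile estimate or smoothness assumption is needed.

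## 1 Introduction

A decision maker runs a randomized trial to choose a treatment policy for a population, but only some of its members take part. Formally, $n$ people are drawn independently from a target distribution $Q$. Each has covariates $X$ and potential outcomes $Y(0),Y(1)\in[0,1]$. Those who enroll receive a treatment $W\sim\mathrm{Bernoulli}(e)$, $0<e<1$, independently of everything else, and reveal $Y=Y(W)$. The regret of a policy $\pi$ relative to a class $\Pi$ is
$$R_Q(\pi)=\sup_{\pi'\in\Pi}\mathbb E_Q[Y(\pi'(X))]-\mathbb E_Q[Y(\pi(X))].\tag{1}$$
If participants are representative and $\Pi$ has VC dimension $v$, empirical welfare maximization has regret of order $\sqrt{v/n}$ (Kitagawa and Tetenov, 2018).

Lei, Sahoo and Wager (2023) allow unobservables to change the probability of enrolling by a factor of up to $\Gamma$. They identify the max-min, max-min gain and minimax regret policies. These policies respond optimally to the ambiguity about $Q$, but they cannot resolve it. With unlimited data, the minimax regret policy can still lose $1-\Gamma^{-1}$.

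We ask whether the best policy for $Q$ itself can be learned, without modeling how selection relates to outcomes and without enrolling most of the population. We use the fact that selection is rarely a single event. People are approached through several channels, visit a platform repeatedly, or sign up early or late. We call this information the *recruitment record* $S$, and write $S=0$ for a person who never enrolls. The record is complete before treatment is assigned. We observe $(X,S)$ for everyone and $(W,Y)$ when $S\ne0$, although our learning rules use only the participants.

**Definition 1.** Let $\Gamma>1$. Each person has a latent propensity $\theta$, which may depend arbitrarily on the potential outcomes. Given $(X,Y(0),Y(1),\theta)$, the record $S$ has a law $K_\theta$ of one of the following forms.

- *Channels.* $S\in\{0,1\}^k$ has independent coordinates $S_j\sim\mathrm{Bernoulli}(\theta_j)$. The response rates are $\rho_j(X)=\mathbb E[\theta_j\mid X]\in(0,\Gamma^{-1}]$, and $\theta_j/\rho_j(X)\in[\Gamma^{-1},\Gamma]$.
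- *Counts.* $S\sim\mathrm{Poisson}(\theta)$, where $\mathbb E[\theta\mid X]=\lambda>0$ and $\theta/\lambda\in[\Gamma^{-1},\Gamma]$.
- *Times.* $S=T\,\mathbb I(T\le1)$, where $T$ is exponential with rate $\theta$, and $\theta$ is restricted as for counts.

With one channel, this is the $\Gamma$-biased sampling model. With several, the $\theta_j$ may be related in any way, so all channels may favor the same people. The count model allows each person an arbitrary time-varying Poisson intensity, with integral $\theta$. In the last two models the enrollment probability is at most $\lambda$, which stays fixed as $n$ grows. Throughout, we write
$$\kappa=\frac{\Gamma^2-1}{\Gamma^2+1},\qquad r=\frac{\Gamma-1}{\Gamma+1},\qquad L=\log(n/v).$$

Our main contribution is to determine how much regret is unavoidable for each kind of record.

| Record | Worst-case regret of the best rule |
|---|---|
| One channel, unlimited data | $1-\Gamma^{-1}$ |
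| $k$ channels, unlimited data | $(1-\Gamma^{-1})\,\kappa^{k-1}$ |
| Enrollment times | $r^{(1/2+o(1))L/\log L}$ |
| Counts | $r^{(1+o(1))L/\log L}$ |
| Counts, assuming only $\theta\ge a>0$ | of order $\exp(-2\sqrt{aL})$ |

The first two rows are exact for deterministic policies, and randomization halves them. The last three rows tend to zero, and we determine each of them up to a constant factor.

Section 2 derives the identified set and the robust policies for $k$ channels, and shows that the independence assumption cannot be dropped. Section 3 proves that minimax policy learning is equivalent to choosing one weight for each possible record. Section 4 solves this weighting problem for counts and times.

### 1.1 Related Work

Bounded selection probabilities were studied by Aronow and Lee (2013) and Sahoo, Lei and Wager (2022). Recent work gives learning guarantees for robust policies (J. Wang et al., 2025; Jin et al., 2025) and decision theory for partially identified effects (Montiel Olea, Qiu and Stoye, 2023). These papers take the ambiguity as given. We shrink it, and our guarantees concern the actual regret (1).

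The use of contact histories to adjust for nonresponse goes back at least to Politz and Simmons (1949). Alho (1990) fits a parametric response model to callbacks, and Behaghel et al. (2015) use them to bound effects among respondents. The closest model to ours is that of Y. Wang et al. (2019), in which users of an online experiment are active on each day with a person-specific probability. They estimate the leading bias term by resampling. We characterize what any method can achieve.

Our techniques draw on the estimation of unseen species (Good and Toulmin, 1956), where heterogeneous capture probabilities are a known obstacle to identification (Link, 2003). We take the use of Chebyshev polynomials from Wu and Yang (2019). Their rate for support size has the same square-root form as our last row, with different constants in the upper and lower exponents. Section 3 adapts to policy learning the duality between linear estimators and testing developed by Donoho and Liu (1991) and Polyanskiy and Wu (2019). The contrast between independent and history-dependent channels parallels that of Santha and Vazirani (1986) for extracting random bits. To our knowledge, the identified set, the exact regret formula and the constant-factor rates below are new.

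## 2 Identification

In this section we consider the channel model, treat the observed distribution $P_{\mathrm{obs}}$ as known, and let $\Pi$ contain all measurable policies. We condition on $X=x$ and often suppress it. All spaces are standard Borel.

### 2.1 Robustness Set

The robustness set consists of all populations that satisfy Definition 1 and generate $P_{\mathrm{obs}}$. Put $a_j=\rho_j/\Gamma$ and $b_j=\Gamma\rho_j$. For $A\subseteq\{1,\dots,k\}$, define
$$\omega_A(s)=1-\prod_{j\in A}\Big(1-\frac{s_j}{a_j}\Big)\prod_{j\notin A}\Big(1-\frac{s_j}{b_j}\Big).$$
Let $P_w$ be the law of $Y$ among participants with $W=w$. The following functions are identified:
$$q_w^A(y)=\mathbb P(S\neq0)\,\mathbb E[\omega_A(S)\mid Y=y,W=w,S\ne0],$$
$$\ell_w=\max_{|A|\text{ even}}q_w^A,\qquad u_w=\min_{|A|\text{ odd}}q_w^A.$$

**Theorem 1.** *Probability laws $Q_0(\cdot\mid x)$ and $Q_1(\cdot\mid x)$ are the conditional laws of $Y(0)$ and $Y(1)$ in some member of the robustness set if and only if, for almost every $x$ and for $w=0,1$,*
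$$Q_w\ll P_w\quad\text{and}\quad\ell_w\le\frac{dQ_w}{dP_w}\le u_w\quad P_w\text{-a.e.}\tag{2}$$
Proof in Appendix B.2.

For $k=1$, (2) is the familiar band $[\Gamma^{-1},\Gamma]$. For general $k$, both arms share one latent propensity vector, yet their constraints still separate. Such separation can fail in other models with several data sources (Qi and Xiong, 2026).

### 2.2 Results

**Corollary 2.** *The identified set for the two conditional means is $[M_0^-,M_0^+]\times[M_1^-,M_1^+]$, where*
$$M_w^-=\max_\alpha\Big\{\alpha+\int\big[(y-\alpha)_+\ell_w-(\alpha-y)_+u_w\big]dP_w\Big\},$$
$$M_w^+=\min_\alpha\Big\{\alpha+\int\big[(y-\alpha)_+u_w-(\alpha-y)_+\ell_w\big]dP_w\Big\}.$$
*Let $\tau^-=M_1^--M_0^+$ and $\tau^+=M_1^+-M_0^-$. Among deterministic policies:*

- *$\mathbb I(M_1^-\ge M_0^-)$ is max-min optimal;*
- *$(1-\pi_0)\mathbb I(\tau^-\ge0)+\pi_0\mathbb I(\tau^+\ge0)$ maximizes the worst-case gain over a baseline $\pi_0$;*
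- *$\mathbb I(\tau^-+\tau^+\ge0)$ minimizes the worst-case regret.*

Proof in Appendix B.3.

For $k=1$, these are the conditional value-at-risk policies of Lei, Sahoo and Wager (2023). The next theorem gives the exact value of each further channel. Let
$$\Delta_k=(1-\Gamma^{-1})\,\kappa^{k-1}.$$

**Theorem 3.** *In the channel model, $\tau^+-\tau^-\le2\Delta_k$. The minimax regret is at most $\Delta_k$ over deterministic policies, and at most $\Delta_k/2$ over randomized policies. For every choice of response rates, there is a $P_{\mathrm{obs}}$ at which all three bounds are equalities.* Proof in Appendix B.4.

For example, when $\Gamma=1.5$, the values of $\Delta_k$ for one, two and three channels are $0.333$, $0.128$ and $0.049$. They do not depend on the response rates, so the gain is not explained by enrolling more people. It comes from the weight
$$\omega^*(s)=1-\prod_{j=1}^k\Big(1-\frac{s_j}{c_j}\Big),\qquad c_1=b_1,\quad c_j=\frac{a_j+b_j}2\ \ (j\ge2).\tag{3}$$
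This weight vanishes for nonparticipants. Its mean for a given person is $1-\prod_j(1-\theta_j/c_j)$, so the errors of the separate channels multiply.

The multiplication uses independence. If a first acceptance can change all later behavior, the factor $\kappa$ deteriorates to $1-\rho$.

**Proposition 4.** *Let $\rho\le\Gamma^{-1}$. Suppose only that $\mathbb P(S_j=1\mid X)=\rho$, and that the probability of $S_j=1$, given the person and $S_1,\dots,S_{j-1}$, lies in $[\rho/\Gamma,\Gamma\rho]$. Then two populations with the same observed distribution can have treatment effects $\pm(1-\Gamma^{-1})(1-\rho)^{k-1}$.* Proof in Appendix B.5.

## 3 Equivalence

We now turn to finite samples and constrained policy classes. The result of this section applies to a general recruitment model, which consists of

- a kernel $(K_\theta)_{\theta\in\Theta}$ on a record space with a distinguished point $0$;
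- a set $\mathcal M$ of laws on $\Theta$ that is closed under mixtures.

Let $\mathcal Q$ contain every population with outcomes in $[0,1]$ in which the law of $\theta$ given $X$ belongs to $\mathcal M$. Let $\Pi$ have VC dimension $1\le v\le n$. We take $\Pi$ countable to avoid questions of measurability. The minimax regret, over all possibly randomized learners, is
$$\mathcal R_n=\inf_{\hat\pi}\sup_{Q\in\mathcal Q}\mathbb E[R_Q(\hat\pi)].$$

A *weight* is a bounded measurable function $\omega$ of the record with $\omega(0)=0$. It may be negative. It defines the learner
$$\hat\pi_\omega\in\arg\max_{\pi\in\Pi}\sum_{i:S_i\ne0}\omega(S_i)\Big(\frac{W_i}{e}-\frac{1-W_i}{1-e}\Big)Y_i\,\pi(X_i).\tag{4}$$
Write $K_\theta\omega=\int\omega\,dK_\theta$ and $\eta=\sqrt{v/n}$, and define
$$J(\omega,\mu)=\int|1-K_\theta\omega|\,d\mu+\eta\,\|\omega\|_\mu,\qquad\|\omega\|_\mu^2=\int K_\theta(\omega^2)\,d\mu.$$

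**Theorem 5.** *There is a constant $C_e\ge1$, depending only on $e$, such that for every weight $\omega$ and every $Q\in\mathcal Q$ in which $\theta$ has law $\mu$,*
$$\mathbb E[R_Q(\hat\pi_\omega)]\le\int|1-K_\theta\omega|\,d\mu+C_e\,\eta\,\|\omega\|_\mu.\tag{5}$$
*Moreover,*
$$\frac1{50}\sup_{\mu\in\mathcal M}\inf_\omega J(\omega,\mu)\le\mathcal R_n\le C_e\inf_\omega\sup_{\mu\in\mathcal M}J(\omega,\mu).\tag{6}$$
*If $\Theta$ is compact metric, $\theta\mapsto K_\theta$ is continuous in total variation, and $\mathcal M$ is weakly closed, then $\sup_\mu\inf_\omega J=\inf_\omega\sup_\mu J$.* Proof in Appendix B.6.

The last conditions hold for all three models in Definition 1 when the response rates do not depend on $x$. Thus no procedure improves on (4) by more than a constant factor in the worst case. The best weight solves a convex problem that involves neither covariates nor outcomes, and the policy class enters only through $v$.

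## 4 End-to-End Policy Learning via Signed Weights

We first apply (5) to channels with constant rates $\rho_j\ge\rho$. Use (3) on the first $m\le k$ channels. Since $\theta_j\le2c_j$ and $c_j\ge\rho$,
$$\mathbb E[(1-S_j/c_j)^2\mid\theta]=1+\theta_j(1-2c_j)/c_j^2\le2/\rho.$$
Together with the bias bound in Appendix B.4, this gives
$$\mathbb E[R_Q(\hat\pi_{\omega^*})]\le\Delta_m+2C_e\sqrt{v(2/\rho)^m/n}.$$
Larger samples can therefore afford more cancellation. In continuous time there is no limit $k$ on the order of cancellation, and regret tends to zero.

For counts and times, put $a=\lambda/\Gamma$ and $b=\Gamma\lambda$, and define
$$\gamma_m=\begin{cases}\dfrac1{\sqrt{m!}}\Big(\dfrac{b-a}{4\sqrt b}\Big)^m&\text{for counts},\\[2ex]\dfrac1{m!}\Big(\dfrac{b-a}{16}\Big)^m&\text{for times},\end{cases}\qquad m_n=\max\{m\ge0:\ n\gamma_m^2\ge v\}.$$

**Theorem 6.** *In the count model and in the time model, for every class $\Pi$ of VC dimension $v$ and every $n\ge v$,*
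$$\mathcal R_n\asymp\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^{m_n},$$
*with constants depending only on $(\lambda,\Gamma,e)$. The upper bound is attained by (4) with an explicit weight.* Proof in Appendix B.7.

By Stirling's formula, as $n/v\to\infty$ we have $m_n\sim L/\log L$ for counts and $m_n\sim L/(2\log L)$ for times. Regret therefore falls faster than any negative power of $L$, but more slowly than any negative power of $n/v$. Keeping only the first contact halves the exponent.

The upper limit on $\theta$ may be implausible when some people are extremely active. It can be dropped, at the price of a slower rate.

**Theorem 7.** *Suppose $S\sim\mathrm{Poisson}(\theta)$ and $\mathcal M$ contains all laws on $[a,\infty)$, for some $a>0$. For every class $\Pi$ of VC dimension $v$ and every $n\ge v$,*
$$\mathcal R_n\asymp\exp\Big(-2\sqrt{a\log(n/v)}\Big),$$
*with constants depending only on $(a,e)$. The upper bound is again attained by (4).* Proof in Appendix B.8.

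**Remark 8** (Covariate-dependent rates). The upper bounds extend to known rates $\lambda(x)\ge\lambda$ or $\rho_j(x)\ge\rho$. Randomly discarding contacts, or rescaling and truncating enrollment times, reduces these cases to constant rates. The upper bounds in Theorem 6 use only the range of $\theta$. A rate that is known up to a constant factor can therefore be handled by enlarging $\Gamma$.

**Remark 9** (Negative weights are needed). In the count model, if $\omega\ge0$, then $K_\theta\omega/(\theta e^{-\theta})$ is nondecreasing in $\theta$. Hence $K_b\omega\ge\Gamma^2e^{-(b-a)}K_a\omega$. When $\lambda$ is small, no subsampling or positive reweighting based on the count appreciably reduces the imbalance between the most and least willing people.

**Remark 10** (Scope). These results need more than the one-channel model does. Opportunities to enroll must be conditionally independent, and $\Gamma$ must bound all heterogeneity in $\theta$, including the part unrelated to outcomes. The time model also needs each person's hazard to be constant on a known clock. We do not know the minimax rate when that clock is unknown.

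## A Standard Results

**Lemma 11** (Fan, 1953). *Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $V$ be convex. If $f:U\times V\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_U\inf_Vf=\inf_V\max_Uf$.*

**Lemma 12** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). *If $(X_i,Z_i)$ are i.i.d. and $\Pi$ is countable with VC dimension $v\ge1$, then for a universal constant $C$,*
$$\mathbb E\sup_{\pi\in\Pi}\Big|\frac1n\sum_iZ_i\pi(X_i)-\mathbb E[Z\pi(X)]\Big|\le C\sqrt{v\,\mathbb E[Z^2]/n}.$$

**Lemma 13** (Mason and Handscomb, 2003, Chapters 1–2; Trefethen, 2013, Chapter 8). *The Chebyshev polynomials $T_m$ have the following properties, where $1/\kappa=(r+r^{-1})/2$.*

1. *$|T_m|\le1$ on $[-1,1]$, $|T_m|\le r^{-m}$ on $[-1/\kappa,1/\kappa]$, and $|T_m(-1/\kappa)|\ge r^{-m}/2$.*
2. *$T_m(x)=\sum_{i\le m/2}t_ix^{m-2i}$, with $|t_i|\le2^{m-2i}\binom{m-i}{i}$.*
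3. *For $l\ge1$, the coefficient of $T_l$ in $x^j$ is $2^{1-j}\binom ji$ if $j=l+2i$ for an integer $i\ge0$, and zero otherwise.*
4. *Suppose $f$ is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-major axis $(\varrho+\varrho^{-1})/2$, where $\varrho>1$. Then $f=\sum_l\alpha_lT_l$ there, with $|\alpha_l|\le2\max_{[-1,1]}|f|$ and $|\alpha_l|\le2M\varrho^{-l}$.*

## B Proofs of Main Results

### B.1 Notation and Technical Lemmas

For channels, let $\theta^A$ be the vector with coordinates $b_j$ for $j\in A$ and $a_j$ otherwise. Define
$$\Lambda_A(t)=\prod_{j\in A}\frac{t_j-a_j}{b_j-a_j}\prod_{j\notin A}\frac{b_j-t_j}{b_j-a_j}.$$
Then $\Lambda_A$ is a positive multiple of $(-1)^{|A|}(1-\omega_A)$. Any function $\phi$ that is affine in each coordinate satisfies $\phi=\sum_A\phi(\theta^A)\Lambda_A$. Taking $\phi=1$ and $\phi(t)=\prod_jt_j^{s_j'}(1-t_j)^{1-s_j'}$ gives, for $s,s'\in\{0,1\}^k$,
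$$\sum_A\Lambda_A(s)=1,\qquad\sum_AK_{\theta^A}(s')\Lambda_A(s)=\mathbb I(s=s').\tag{7}$$

For counts and times, put $c=(a+b)/2$ and $d=(b-a)/2$, so that $c/d=1/\kappa$. For a weight $\omega$, write $g=1-\omega$ and $h(\theta)=K_\theta g$. In both models, $h$ extends to an entire function with $h(0)=1$. In Appendices B.7 and B.8, $C$ denotes constants that depend only on the parameters listed in the theorem being proved.

**Lemma 14.** *In the count model, let $g$ be any bounded function, let $h(z)=e^{-z}\sum_jg(j)z^j/j!$, and write*
$$H(z)=e^{dz/b}h(z)=\sum_jH_j(z-c)^j.$$
*Then*
$$K_b(g^2)=e^{c^2/b-b}\sum_jj!\,b^jH_j^2.$$
*Every real polynomial $H$ arises in this way, from the bounded function $g(j)=\partial_z^j\{H(z)e^{cz/b}\}\big|_{z=0}$.* Proof in Appendix C.1.

**Lemma 15.** *Let $f(t)=t^m(1-t)^m$. Then $\|f^{(j)}\|_{L^2[0,1]}\le j!$ for $0\le j\le m$.* Proof in Appendix C.2.

### B.2 Proof of Theorem 1

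*Necessity.* Since $\theta_1\ge a_1>0$, we have $Q_w\ll P_w$. Let $E$ be a Borel set. By randomization, $\omega_A(0)=0$ and conditional independence,
$$Q_w(E)-\int_Eq_w^A\,dP_w=\mathbb E\Big[\mathbb I(Y(w)\in E)\prod_{j\in A}\Big(1-\frac{\theta_j}{a_j}\Big)\prod_{j\notin A}\Big(1-\frac{\theta_j}{b_j}\Big)\Big].$$
The right side is nonnegative for even $|A|$ and nonpositive for odd $|A|$. This gives (2).

*Sufficiency.* Let $q_w=dQ_w/dP_w$ satisfy (2). For $s\ne0$, let $f_w(y,s)$ be the identified joint density of $(Y(w),S)$, with respect to $P_w$ in the first coordinate. Define
$$f_w(y,0)=q_w(y)-\sum_{s\ne0}f_w(y,s),\qquad p_w(y,A)=\sum_s\Lambda_A(s)f_w(y,s).$$
Then $p_w(\cdot,A)$ is a positive multiple of $(-1)^{|A|}(q_w-q_w^A)$, so it is nonnegative by (2). By (7),
$$\sum_Ap_w(y,A)=q_w(y),\qquad\sum_AK_{\theta^A}(s)\,p_w(y,A)=f_w(y,s).\tag{8}$$
Randomization gives $\int f_w(y,s)\,dP_w=\mathbb P(S=s)$ for $s\neq0$. The same holds for $s=0$, because $q_w$ integrates to one. Hence
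$$\mu(A):=\int p_w(y,A)\,dP_w=\sum_s\Lambda_A(s)\,\mathbb P(S=s)$$
is a probability distribution that does not depend on $w$.

Draw $A\sim\mu$ and set $\theta=\theta^A$. Given $A$, draw the two outcomes independently with densities $p_w(\cdot,A)/\mu(A)$. By (8), this population has outcome laws $Q_w$ and generates $P_{\mathrm{obs}}$. In particular, $\mathbb E[\theta_j]=\rho_j$. All formulas are measurable in $x$, so the conditional constructions combine into one population. ∎

### B.3 Proof of Corollary 2

For any density $q$ in the band (2) and any $\alpha$,
$$\int yq\,dP_w=\alpha+\int(y-\alpha)q\,dP_w\ge\alpha+\int\big[(y-\alpha)_+\ell_w-(\alpha-y)_+u_w\big]dP_w.$$
Equality holds if $q=u_w$ below $\alpha$ and $q=\ell_w$ above $\alpha$. Since $\int\ell_w\,dP_w\le1\le\int u_w\,dP_w$, we can choose $\alpha$, and the value of $q$ at $\alpha$, so that $q$ integrates to one. This gives $M_w^-$, and $M_w^+$ is symmetric. Convexity and Theorem 1 give the whole rectangle, with a free measurable choice at each $x$.

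Each objective can therefore be optimized pointwise.

- The worst-case welfare of action $w$ is $M_w^-$.
- Switching to treatment has worst-case gain $\tau^-$, and switching to control has worst-case gain $-\tau^+$.
- Treating with probability $p$ has worst-case regret
$$\max\{(1-p)(\tau^+)_+,\ p\,(-\tau^-)_+\}.\tag{9}$$

Comparing the two actions gives the stated policies. ∎

### B.4 Proof of Theorem 3

*Upper bound.* For the weight (3), we have $1-\theta_1/b_1\ge0$ and $|1-\theta_j/c_j|\le\kappa$ for $j\ge2$. Thus
$$\mathbb E|1-K_\theta\omega^*|\le\kappa^{k-1}\,\mathbb E[1-\theta_1/b_1]=\Delta_k.$$
The conditional treatment effect is therefore within $\Delta_k$ of the identified quantity $\mathbb E[\omega^*(S)(Y(1)-Y(0))]$. Hence $\tau^+-\tau^-\le2\Delta_k$.

The minimum of (9) is zero unless $\tau^-<0<\tau^+$. In that case, its minimum over $p\in\{0,1\}$ is $\min(\tau^+,-\tau^-)\le\Delta_k$. As in Manski (2007), its minimum over $p\in[0,1]$ is $-\tau^+\tau^-/(\tau^+-\tau^-)\le\Delta_k/2$.

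*Attainment.* Let $\nu(A)=\Delta_k\Lambda_A(0)$. By (7),
$$\sum_A\nu(A)=\Delta_k,\qquad\sum_A\nu(A)K_{\theta^A}(s)=0\quad(s\ne0).\tag{10}$$
The measure $|\nu|$ has total mass
$$\Delta_k\kappa^{-k}=\frac{\Gamma^2+1}{\Gamma(\Gamma+1)}<1,$$
and sets containing a given $j$ carry a fraction $1/(\Gamma^2+1)$ of it. Let $\mu$ be the probability distribution obtained from $|\nu|$ by adding the missing mass at $A=\{1,\dots,k\}$. Then $\mu(j\in A)=1/(\Gamma+1)$, which is equivalent to $\mathbb E_\mu[\theta_j^A]=\rho_j$.

Put $\sigma=\nu/\mu\in[-1,1]$. Consider the two populations in which $A\sim\mu$, $\theta=\theta^A$, and
$$Y(1)\sim\mathrm{Bernoulli}\Big(\frac{1\pm\sigma(A)}2\Big),\qquad Y(0)\sim\mathrm{Bernoulli}\Big(\frac{1\mp\sigma(A)}2\Big).$$
By (10), in both populations the observed outcome is a fair coin given $W$ and any $S\ne0$. They therefore generate the same $P_{\mathrm{obs}}$, while their treatment effects are $\pm\Delta_k$. Using this construction at every $x$ makes all three bounds equalities. ∎

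### B.5 Proof of Proposition 4

Put $F_j=1-(1-\rho)^{j-1}$, $p=F_k$ and $G=\Gamma/\{1+(\Gamma-1)p\}$. Then $G>1$ and $Gp<1$. Give each person a type $t$, equal to $G$ with probability $1/(G+1)$ and to $1/G$ otherwise, so that $\mathbb E[t]=1$.

Until a first acceptance, a person accepts in round $j$ with probability
$$\rho\cdot\frac{t(1-F_j)}{1-tF_j}.$$
Afterwards the person accepts with probability $\rho$ in each round. For $t=G$, the fraction increases with $F_j$ from $G$ to $\Gamma$. For $t=1/G$, it decreases from $1/G$ to $(1-p)/(G-p)$. This last value is at least $1/\Gamma$, because $G\le\Gamma(1-p)+p$ by the harmonic–arithmetic mean inequality. All probabilities therefore lie in the allowed range.

By induction, the probability of no acceptance before round $j$ is $1-tF_j$. Hence, for every $s\ne0$,
$$\mathbb P(S=s\mid t)=t\,\rho^{|s|}(1-\rho)^{k-|s|}.$$
In particular, $\mathbb P(S_j=1)=\rho$. Let $\sigma=1$ if $t=1/G$ and $\sigma=-1/G$ if $t=G$. Then
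$$\mathbb E[\sigma t]=0,\qquad\mathbb E[\sigma]=1-1/G=(1-\Gamma^{-1})(1-\rho)^{k-1}.$$
Defining outcomes as in Appendix B.4 gives the two populations. ∎

### B.6 Proof of Theorem 5

*Upper bound.* Let $Z_i$ be the coefficient of $\pi(X_i)$ in (4), with $Z_i=0$ for nonparticipants. Then
$$\mathbb E[Z\pi(X)]=\mathbb E[(K_\theta\omega)(Y(1)-Y(0))\pi(X)],\qquad\mathbb E[Z^2]\le\frac{\|\omega\|_\mu^2}{e(1-e)}.$$
For any two policies, the true welfare difference is therefore within $\int|1-K_\theta\omega|\,d\mu$ of $\mathbb E[Z(\pi'(X)-\pi(X))]$. At $\pi=\hat\pi_\omega$ and $\pi'\in\Pi$, the latter is at most twice the supremum in Lemma 12. This proves (5) and the right side of (6).

*A dual function.* Fix $\mu\in\mathcal M$ and let $\delta=\inf_\omega J(\omega,\mu)$. Draw $\theta\sim\mu$ and $S\sim K_\theta$. For a function $\sigma(\theta)$ with $|\sigma|\le1$, put $\bar\sigma(S)=\mathbb E[\sigma\mid S]\,\mathbb I(S\ne0)$. Then
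$$J(\omega,\mu)=\max_{|\sigma|\le1}\big\{\mathbb E[\sigma]-\mathbb E[\bar\sigma\omega]+\eta\|\omega\|_\mu\big\}.$$
The unit ball of $L^\infty(\mu)$ is weak-$*$ compact, so Lemma 11 lets us exchange this maximum with the infimum over $\omega$.

If $\|\bar\sigma\|_\mu\le\eta$, the infimum of the last two terms is zero, by Cauchy–Schwarz. Otherwise it is $-\infty$, as we see by taking $\omega$ to be a large multiple of $\bar\sigma$. So there is a function $\sigma$ with
$$|\sigma|\le1,\qquad\mathbb E[\sigma]=\delta,\qquad\mathbb E[\bar\sigma^2]\le v/n.\tag{11}$$

*Lower bound.* Let $X$ be uniform on points $x_1,\dots,x_v$ shattered by $\Pi$, and independent of $\theta\sim\mu$. For $\epsilon\in\{\pm1\}^v$, let $Y(0)$ be a fair coin, and let
$$Y(1)\sim\mathrm{Bernoulli}\big(\tfrac12+\tfrac14\epsilon_l\sigma(\theta)\big)\quad\text{when }X=x_l.$$
The treatment effect at $x_l$ is $\epsilon_l\delta/4$.

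Changing $\epsilon_l$ affects only the outcomes of treated participants at $x_l$. Given their record, these outcomes are Bernoulli with mean $\frac12\pm\frac14\bar\sigma(S)$. The Kullback–Leibler divergence between these two laws is at most their $\chi^2$ divergence, which is at most $\frac43\bar\sigma(S)^2$. By (11), the divergence between the full samples is at most $4/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$.

Under a uniform prior on $\epsilon$, any learner therefore chooses the wrong action at $x_l$ with probability at least $(1-\sqrt{2/3})/2$. Each wrong action costs $\delta/(4v)$. Summing over $l$ gives expected regret at least $\delta/50$.

*Exchange of $\sup$ and $\inf$.* Under the last assumptions of the theorem, $\mathcal M$ is convex and weakly compact. For bounded $\omega$, both $K_\theta\omega$ and $K_\theta(\omega^2)$ are continuous in $\theta$. So $J$ is continuous and concave in $\mu$. It is also convex in $\omega$, and Lemma 11 applies. ∎

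### B.7 Proof of Theorem 6

*Reduction.* Put $B=\max_{[a,b]}|h|$ and $N=\{K_b(\omega^2)\}^{1/2}$. In both models, $dK_\theta/dK_b\le e^b$ for $\theta\in[a,b]$. Also, every point of $[a,b]$ has mass at least $1/(\Gamma+1)$ under some law on $[a,b]$ with mean $\lambda$, obtained by mixing that point with an endpoint. These two facts give $\sup_\mu J(\omega,\mu)\asymp B+\eta N$. By Theorem 5, it suffices to prove
$$\inf_\omega\,(B+\eta N)\asymp r^{m_n}.\tag{12}$$

The weight $\omega=0$ gives the value $1$, so in the upper bounds we may assume $m_n\ge2$. In the lower bounds we may assume $B\le1/2$. Then $N\ge|K_b\omega|\ge1/2$, and so
$$1+N\le3N.\tag{13}$$

*Counts, upper bound.* Let $\beta=d^2/(4b)$, so that $\gamma_m^2=\beta^m/m!$. Take $m=m_n$, and let $g$ correspond in Lemma 14 to
$$H(z)=\frac{T_m((z-c)/d)}{T_m(-c/d)}.$$
Then $g(0)=H(0)=1$, so $\omega=1-g$ is a weight. Since $|h|\le|H|$ on $[a,b]$, we have $B\le2r^m$.

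By Lemma 13(2) and the inequality $(m-i)!^2\le m!\,(m-2i)!$,
$$t_i^2\,(m-2i)!\le4^{m-2i}\,m!/i!^2.$$
Lemma 14 now gives
$$K_b(g^2)\le Cr^{2m}\sum_it_i^2(m-2i)!\Big(\frac b{d^2}\Big)^{m-2i}\le Cr^{2m}\frac{m!}{\beta^m}\sum_i\frac{\beta^{2i}}{i!^2}\le\frac{Cr^{2m}}{\gamma_m^2}.$$
Since $\eta\le\gamma_m\le Cr^m$, it follows that $\eta N\le\eta+C\eta r^m/\gamma_m\le Cr^m$.

*Counts, lower bound.* Take any weight, form $H$ as in Lemma 14, and expand $H(c+dx)=\sum_l\alpha_lT_l(x)$. The series converges everywhere because $H$ is entire, and $|\alpha_l|\le2e^dB$. For $l\ge1$, Lemma 13(3) gives
$$\alpha_l=2\sum_{i\ge0}H_{l+2i}\,(d/2)^{l+2i}\binom{l+2i}i.$$
By Cauchy–Schwarz, Lemma 14 and (13),
$$\alpha_l^2\le CN^2\sum_{i\ge0}\beta^{l+2i}\frac{(l+2i)!}{i!^2(l+i)!^2}\le CN^2\gamma_l^2\sum_{i\ge0}\frac{(4\beta^2)^i}{i!^2}\le CN^2\gamma_l^2.$$
The middle step uses $l!\,(l+2i)!/(l+i)!^2\le\binom{2i}i\le4^i$.

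Evaluate the series at $x=-1/\kappa$ and split it at $m=m_n$. This gives
$$1=H(0)\le CBr^{-m}+CN\sum_{l>m}\gamma_lr^{-l}.$$
We have $\gamma_{m+1+i}\le\gamma_{m+1}\gamma_i<\eta\gamma_i$ and $\sum_i\gamma_ir^{-i}<\infty$. The last sum in the display is therefore at most $C\eta r^{-m}$. Hence $r^m\le C(B+\eta N)$, and (12) holds for counts.

*Times, upper bound.* Here $\gamma_m=(d/8)^m/m!$. Take $m=m_n-1$, let $f$ be as in Lemma 15, and write $D$ for differentiation. Define
$$I=\int_0^1e^{ct}f(t)\,dt,\qquad\psi(t)=\frac{e^{ct}\,[T_m(D/d)f](t)}{I\,T_m(-c/d)},\qquad\omega(t)=\int_t^1\psi(s)\,ds\quad(0<t\le1),$$
and set $\omega(0)=0$. The derivatives of $f$ of order below $m$ vanish at both endpoints. Integration by parts therefore gives
$$\int_0^1e^{-\theta t}\psi(t)\,dt=\frac{T_m((\theta-c)/d)}{T_m(-c/d)}\cdot\frac1I\int_0^1e^{(c-\theta)t}f(t)\,dt.\tag{14}$$
In particular, $\int_0^1\psi=1$. By Fubini's theorem, $K_\theta\omega=\int_0^1(1-e^{-\theta t})\psi(t)\,dt$. So $h(\theta)$ equals (14), and $B\le2r^m$.

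Next, $I\ge\int_0^1f\ge4^{-m}/(2m+1)$. By Lemmas 13(2) and 15,
$$\|T_m(D/d)f\|_{L^2}\le\sum_i(2/d)^{m-2i}\frac{(m-i)!}{i!}\le C\,m!\,(2/d)^m.$$
Therefore
$$N\le\|\psi\|_{L^2}\le\frac{C(2m+1)r^m}{\gamma_m}\le\frac{Cr^m}{\gamma_{m+1}}.$$
Since $\eta\le\gamma_{m+1}$, we obtain $B+\eta N\le Cr^{m_n}$.

*Times, lower bound.* For any weight, $h(\theta)=1-\theta\int_0^1\omega(t)e^{-\theta t}dt$ and $\|\omega\|_{L^2[0,1]}\le CN$. With (13), this gives
$$|e^{z/2}h(c+z)|\le CN(1+|z|)\,e^{|\operatorname{Re}z|/2}\qquad(z\in\mathbb C).\tag{15}$$
The exponential growth in (15) occurs only in the real direction. We exploit this through a change of variable.

Let $m=\max(m_n+4,m_0)$, where $m_0$ is a large constant. For $|\zeta|<4m$, put
$$u=\frac\zeta{4m},\qquad z=\frac\zeta{1-u^2},\qquad y=2m\,\frac{1+u^2}{1-u^2},\qquad H(\zeta)=h(c+z)\,e^{(z-y+2m)/2}.$$
The function $H$ is analytic on this disc. Both numbers $y\pm z=2m(1\pm u)/(1\mp u)$ have positive real part, so $\operatorname{Re}y\ge|\operatorname{Re}z|$. If $|\zeta|\le4m-1$, then $|z|\le16m^2$, and (15) gives
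$$|H(\zeta)|\le CNm^2e^m.\tag{16}$$

On the real diameter, $\zeta\mapsto z$ is an odd increasing bijection onto $\mathbb R$. The ratio $z/\zeta$ is at least $1$ and increases with $|\zeta|$. Let $c'$ and $d'$ be the preimages of $c$ and $d$. Then $d'\le d$ and $c'/d'\le c/d=1/\kappa$. For real $\zeta$ we also have $y^2=z^2+4m^2$, so $0\le y-2m\le|z|$. Consequently,
$$\max_{[-d',d']}|H|\le e^cB,\qquad H(-c')\ge e^{-c}.$$

Let $\varrho=(8m-2-d)/d$. Choose $m_0$ so that $\varrho\ge2/r$ and $4m\ge2+d$. Since $d'(\varrho+\varrho^{-1})/2\le4m-1$, Lemma 13(4) applies to $x\mapsto H(d'x)$ with the bound (16). Evaluating its Chebyshev series at $-c'/d'$ and splitting at $m$ gives
$$e^{-c}\le CBr^{-m}+CNm^2e^m(r\varrho)^{-m}.$$

We have $\varrho^{-m}\le C(d/(8m))^m$ and $(e/m)^m\le e\sqrt m/m!$. Since $m-3>m_n$, it follows that
$$m^2e^m\varrho^{-m}\le Cm^3\gamma_m\le C\gamma_{m-3}\le C\eta.$$
Hence $r^{m_n}\le Cr^m\le C(B+\eta N)$, and (12) holds for times. ∎

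### B.8 Proof of Theorem 7

Let $\xi_0=2\sqrt L$, so that $\eta=e^{-\xi_0^2/8}$. We show that both sides of (6) are of order $e^{-\xi_0\sqrt a}$.

*Upper bound.* We may assume $\xi_0\ge3$. Put $\xi=\xi_0-1$ and $\varepsilon=\xi^{-2}$, and consider the entire function
$$h(z)=e^{-\varepsilon z}\,\frac{\cos(\xi\sqrt{z-a})}{\cosh(\xi\sqrt a)}.$$
Then $h(0)=1$, and $|h|\le2e^{-\xi\sqrt a}$ on $[a,\infty)$. Let $g(j)$ be the $j$th derivative of $e^zh(z)$ at zero, so that $K_\theta g=h(\theta)$.

Write $y=|\operatorname{Im}\sqrt{z-a}|$. Then
$$2y^2\le|z|-\operatorname{Re}z+2a,\qquad\xi y\le\frac{\xi^2}{8(1-\varepsilon)}+2(1-\varepsilon)y^2.$$
The cosine has modulus at most $e^{\xi y}$, so
$$|e^zh(z)|\le Ce^{-\xi\sqrt a+\xi^2/8}\,e^{(1-\varepsilon)|z|}.$$
For $j\ge1$, Cauchy's estimate on the circle $|z|=j/(1-\varepsilon)$ gives
$$|g(j)|\le Ce^{-\xi\sqrt a+\xi^2/8}\sqrt j\,(1-\varepsilon)^j\le C\xi\,e^{-\xi\sqrt a+\xi^2/8}.$$

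Thus $\omega=1-g$ is a weight. Since $\eta\xi e^{\xi^2/8}\le C$ and $\eta\le Ce^{-\xi_0\sqrt a}$, we have $J(\omega,\mu)\le Ce^{-\xi_0\sqrt a}$ for every $\mu\in\mathcal M$.

*Lower bound.* Let $\mu$ be the law of $a+U^2$, where $U$ is standard Cauchy. Take any weight. As in (13), we may assume $\int|h|\,d\mu\le1/2$, which implies $\|g\|_\mu\le3\|\omega\|_\mu$.

Fix a complex $\theta$. The interval $[|\theta|+a,|\theta|+a+1]$ has $\mu$-mass at least $C^{-1}(1+|\theta|)^{-3/2}$. It therefore contains a point $t$ with $K_t(g^2)\le C(1+|\theta|)^{3/2}\|\omega\|_\mu^2$. By Cauchy–Schwarz,
$$|e^\theta h(\theta)|\le\sum_j|g(j)|\frac{|\theta|^j}{j!}\le\sqrt{K_t(g^2)}\;e^{(t+|\theta|^2/t)/2}\le C\|\omega\|_\mu(1+|\theta|)^{3/4}e^{|\theta|}.$$
Substituting $\theta=a+z^2$ gives
$$|h(a+z^2)|\le C\|\omega\|_\mu(1+|z|)^{3/2}e^{2(\operatorname{Im}z)^2}.\tag{17}$$

Let $\xi=\max(\xi_0,4\sqrt a+4)$. Integrate
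$$\frac{h(a+z^2)\,e^{i\xi z}}{(z+i)^2(z-i\sqrt a)}$$
around the strip $0\le\operatorname{Im}z\le\xi/4$.

- By (17), the vertical sides contribute nothing in the limit.
- The only pole in the strip is $i\sqrt a$. Since $h(0)=1$, its residue has modulus $e^{-\xi\sqrt a}/(1+\sqrt a)^2$.
- The lower edge contributes at most $C\int|h|\,d\mu$.
- By (17), the upper edge contributes at most $C\|\omega\|_\mu e^{-\xi^2/8}\le C\eta\|\omega\|_\mu$.

Hence $e^{-\xi_0\sqrt a}\le Ce^{-\xi\sqrt a}\le CJ(\omega,\mu)$. ∎

## C Proofs of Technical Results

### C.1 Proof of Lemma 14

For an entire function $F(z)=\sum_jF_jz^j$, integration in polar coordinates gives
$$\frac1{\pi b}\int_{\mathbb C}|F(z)|^2e^{-|z|^2/b}\,dA(z)=\sum_jj!\,b^j|F_j|^2.$$
Take $F(z)=e^zh(z)=\sum_jg(j)z^j/j!$. The right side is then $e^bK_b(g^2)$.

Since $c+d=b$, we have $F(z)=H(z)e^{cz/b}$. Thus
$$|F(z)|^2e^{-|z|^2/b}=e^{c^2/b}\,|H(z)|^2e^{-|z-c|^2/b}.$$
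The same integral formula, now centered at $c$, proves the identity.

If $H$ is a polynomial, Leibniz's rule shows that $g(j)=F^{(j)}(0)$ equals $(c/b)^j$ times a polynomial in $j$. This is bounded because $c<b$. ∎

### C.2 Proof of Lemma 15

By Rodrigues' formula, $f^{(m)}/m!$ is, up to sign, the shifted Legendre polynomial of degree $m$, which is bounded by one. This proves the case $j=m$. The case $j=0$ is immediate.

For $1\le j<m$, integration by parts shows that $f^{(j)}$ is orthogonal to all polynomials of degree below $j$. The shifted Legendre polynomial of degree $l$ is an eigenfunction of $\phi\mapsto-(t(1-t)\phi')'$ with eigenvalue $l(l+1)$. Expanding $f^{(j)}$ in this basis gives
$$j(j+1)\,\|f^{(j)}\|_{L^2}^2\le\int_0^1t(1-t)\,f^{(j+1)}(t)^2\,dt\le\tfrac14\|f^{(j+1)}\|_{L^2}^2.$$
Since $4j\ge j+1$, we obtain $\|f^{(j)}\|_{L^2}\le\|f^{(j+1)}\|_{L^2}/(j+1)$. The claim follows by downward induction on $j$. ∎
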